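\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}

\title{Byzantine Gradient Descent:\\ A Short Proof via Random Test Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning a $d$-dimensional parameter from $N$ samples held by $m$ machines, up to $q$ of which may lie in each round. Chen, Su and Xu proved that gradient descent with the geometric median of $k$ batch means converges linearly to an error of order $\sqrt{dk/N}$, where $k$ need only be slightly larger than $2q$. The hard part of their proof is a uniform bound on the gradient error, obtained from a net of the sphere and a separate net in each of a sequence of nested balls.

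In this paper we give a short, self-contained proof of their theorem, with its explicit constants and its failure probability. The proof uses no nets, peeling or chaining. We evaluate the gradient error at one random point, drawn independently of the data from a heavy-tailed density. If the uniform bound fails anywhere, at any distance from the optimum, this point detects the failure with a probability that is bounded below by a volume computation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed learning a server fits a model with the help of machines that it may be unable to trust. Chen, Su and Xu~\cite{CSX17} gave one of the first statistical guarantees for this setting. Their adversary sees all the data and can steer the iterates toward points where the sample gradients are inaccurate. A concentration bound at a fixed parameter is therefore not enough, and most of their analysis is spent on making such a bound uniform. We show that this can be done in about half a page.

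\subsection{Learning Goals}

Let $X,X_1,\dots,X_N$ be i.i.d., let $\Theta\subset\reals^d$, and let $f(x,\theta)$ be a loss that is differentiable in $\theta\in\Theta$. The goal is to estimate
\[
\theta^*\in\arg\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)\triangleq\E f(X,\theta).
\]
As in~\cite{CSX17}, we take $\nabla F(\theta)=\E\nabla f(X,\theta)$. Neither $f(x,\cdot)$ nor $\Theta$ is assumed to be convex. All norms are Euclidean.

\subsection{System Model}

Each of $m$ working machines stores $N/m$ of the samples and communicates with a server in synchronous rounds. In every round an adversary selects at most $q$ machines, called Byzantine, and replaces their messages by arbitrary vectors. The selection may change from round to round. Both the selection and the messages may depend on all the data and on the whole history.

\subsection{Existing Analysis}

The proof in~\cite{CSX17} rests on the following estimate. With high probability, the gradient error of a batch of samples is at most a small multiple of $\|\theta-\theta^*\|$ plus a small constant, for all $\theta\in\Theta$ at once. A single net of $\Theta$ does not give this estimate at the required strength. If $\Theta$ has radius $r\sqrt d$, such a net costs a term $d\log r$ in the sample size, whereas the theorem pays only $\log r$.

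The original argument therefore has several layers. A net of the sphere gives the bound at a fixed $\theta$. The set $\Theta$ is then exhausted by nested balls, and each ball receives its own net, mesh and good event. Finally these events are intersected, and the bounds are reassembled, with a separate argument for the innermost ball.

\subsection{Contributions}

We prove the main theorem of~\cite{CSX17}, in both its explicit and its order-wise form (Theorems~4 and~5 of the arXiv version). All the layers above are replaced by two uses of one observation. If $\calF$ is an event determined by the data, and a randomized test $\calT$ succeeds with conditional probability at least $\kappa$ whenever $\calF$ occurs, then
\begin{equation}
\label{eq:test}
\prob{\calF}\le\prob{\calT}/\kappa .
\end{equation}
A random direction detects a long vector (Lemma~\ref{lmm:direction}). A random point with density proportional to $(\tau+\|x-\theta^*\|)^{-(d+1)}$ detects a failure of the uniform bound (Lemma~\ref{lmm:point}). This density accounts for all distances from $\theta^*$ at once, so the proof has no decomposition into scales.

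The remaining steps, a one-round contraction and a binomial tail bound, are short and follow~\cite{CSX17}. We include them in full. The only result we quote is the Chernoff--Hoeffding bound for Bernoulli sums.

\subsection{Outline}

Section~\ref{sec:algorithm} recalls the algorithm and the assumptions. Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:related} covers related work, and Section~\ref{sec:discussion} concludes. The appendix explains a normalization that is implicit in~\cite{CSX17}.

\section{Algorithm and Summary of Convergence Results}
\label{sec:algorithm}

\subsection{Byzantine Gradient Descent Method}

The machines are divided in advance into $k$ batches of equal size, so each batch holds $n\triangleq N/k$ samples. The server starts from an arbitrary $\theta_0\in\Theta$. In round $t\ge1$ it broadcasts $\theta_{t-1}$, and each honest machine returns the average of $\nabla f(X_i,\theta_{t-1})$ over its own samples. The server averages the replies within each batch, obtaining $g_1,\dots,g_k$, and sets
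\begin{equation}
\label{eq:update}
\theta_t=\theta_{t-1}-\eta\,g,\qquad g\in\arg\min_{y\in\reals^d}\sum_{\ell=1}^k\|y-g_\ell\|.
\end{equation}
The vector $g$ is a \emph{geometric median} of the batch means. Since the loss is defined only on $\Theta$, round $t$ makes sense only if $\theta_{t-1}\in\Theta$. Statements about $\theta_t$ refer, as they must also in~\cite{CSX17}, to those $t$ for which it is defined; see Remark~\ref{rmk:domain}.

\subsection{Summary of Convergence Results}

Call a random vector $Y\in\reals^d$ \emph{$(\sigma,a)$-sub-exponential} if
\[
\E e^{\lambda\iprod{Y}{v}}\le e^{\sigma^2\lambda^2/2}\qquad\text{whenever }\|v\|=1\text{ and }|\lambda|\le 1/a .
\]
The four assumptions below are those of~\cite{CSX17}.

\begin{assumption}
\label{ass:1}
For all $\theta,\theta'\in\Theta$,
\[
F(\theta')\ge F(\theta)+\iprod{\nabla F(\theta)}{\theta'-\theta}+\tfrac L2\|\theta'-\theta\|^2,
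\qquad
\|\nabla F(\theta)-\nabla F(\theta')\|\le M\|\theta-\theta'\|.
\]
\end{assumption}

\begin{assumption}
\label{ass:2}
The vector $\nabla f(X,\theta^*)$ is $(\sigma_1,\alpha_1)$-sub-exponential.
\end{assumption}

\begin{assumption}
\label{ass:3}
Put $h(X,\theta)=\nabla f(X,\theta)-\nabla f(X,\theta^*)$. For each $\theta\in\Theta\setminus\{\theta^*\}$, the vector $(h(X,\theta)-\E h(X,\theta))/\|\theta-\theta^*\|$ is $(\sigma_2,\alpha_2)$-sub-exponential.
\end{assumption}

\begin{assumption}
\label{ass:4}
For each $\delta\in(0,1)$ there is an $M'=M'(n,\delta)$ such that, with probability at least $1-\delta/3$, the map $\theta\mapsto\frac1n\sum_{i=1}^n\nabla f(X_i,\theta)$ is $M'$-Lipschitz on $\Theta$.
\end{assumption}

By Jensen's inequality a sub-exponential vector has mean zero, so $\nabla F(\theta^*)=0$. Throughout, we fix $\alpha\in(q/k,1/2)$ and $0<\delta\le\alpha-q/k$, and we write
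\[
\eta=\frac{L}{2M^2},\qquad C_\alpha=\frac{2(1-\alpha)}{1-2\alpha},\qquad
D(a\|\delta)=a\log\frac a\delta+(1-a)\log\frac{1-a}{1-\delta}.
\]
The condition $2(1+\epsilon)q\le k$ of~\cite{CSX17} guarantees that such an $\alpha$ exists, and it plays no other role.

\begin{theorem}[Informal; Chen, Su and Xu]
If $N/k\gtrsim C_\alpha^2(d\log(N/k)+\log(1/\delta))$, then with probability at least $1-e^{-kD(\alpha-q/k\|\delta)}$ the iterates approach $\theta^*$ at a linear rate, up to an error of order $C_\alpha\sqrt{k(d+\log(1/\delta))/N}$, whatever the adversary does.
\end{theorem}

The precise statements are Theorems~\ref{thm:main} and~\ref{thm:order}.

\section{Convergence Results and Analysis}
\label{sec:analysis}

Suppose that $\Theta\subset\{\theta:\|\theta-\theta^*\|\le r\sqrt d\}$. Put
\[
K=\max\{M,M'\},\qquad A=\frac K{\sigma_2}\sqrt{\frac nd},\qquad B=\frac{2\sigma_2^2\,r\sqrt n}{\alpha_2\sigma_1}.
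\]
In this notation, the two precision parameters of~\cite{CSX17} are
\[
\Delta_1=\sigma_1\sqrt{\frac2n\Big(d\log6+\log\frac3\delta\Big)},\qquad
\Delta_2=\sigma_2\sqrt{\frac2n\Big(d\log(18A)+\log\frac{3B}\delta\Big)} .
\]
We take the upper bounds $M'$ and $r$ large enough that
\begin{equation}
\label{eq:normal}
A\ge1/3\qquad\text{and}\qquad B\ge1 .
\end{equation}
The proof in~\cite{CSX17} also presupposes \eqref{eq:normal}, and without it the theorem is false (Appendix~\ref{app:normal}). Since $2\log6\ge9/4$, we then have
\begin{equation}
\label{eq:lower}
\Delta_j\ge\tfrac32\,\sigma_j\sqrt{d/n},\qquad j=1,2 .
\end{equation}
Finally, set
\[
\xi_1=4C_\alpha\Delta_1,\qquad\xi_2=8C_\alpha\Delta_2,\qquad\rho=1-\sqrt{1-L^2/(4M^2)}-\eta\xi_2 .
\]

Let $Z_\ell(\theta)$ be the average of $\nabla f(X_i,\theta)-\nabla F(\theta)$ over the $n$ samples in batch $\ell$. Call the batch \emph{accurate} if
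\[
\|Z_\ell(\theta)\|\le8\Delta_2\|\theta-\theta^*\|+4\Delta_1\qquad\text{for all }\theta\in\Theta .
\]
The \emph{good event} $\calE$ is that at most $\alpha k-q$ batches are inaccurate. It depends on the data only. We first prove convergence on $\calE$, and then bound its probability.

\subsection{Convergence on the Good Event}

\begin{lemma}
\label{lmm:step}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, on $\calE$, every round satisfies
\[
\|\theta_t-\theta^*\|\le(1-\rho)\|\theta_{t-1}-\theta^*\|+\eta\xi_1 .
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_{t-1}$, $u=\theta-\theta^*$ and $s=8\Delta_2\|u\|+4\Delta_1$. Put $z_\ell=g_\ell-\nabla F(\theta)$ and $z=g-\nabla F(\theta)$, so that $z$ is a geometric median of the $z_\ell$. At least $(1-\alpha)k$ batches are accurate and contain no Byzantine machine, and these have $\|z_\ell\|\le s$.

The difference $\|z-z_\ell\|-\|z_\ell\|$ is at least $\|z\|-2s$ for these batches, and at least $-\|z\|$ for the others. If $\|z\|>s$, the first bound is the larger one, so the minimality of $z$ gives
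\[
0\ge\sum_{\ell=1}^k\big(\|z-z_\ell\|-\|z_\ell\|\big)\ge(1-\alpha)k(\|z\|-2s)-\alpha k\|z\| .
\]
Whether or not $\|z\|>s$, it follows that $\|z\|\le C_\alpha s=\xi_2\|u\|+\xi_1$.

Adding the strong convexity inequalities for $(\theta,\theta^*)$ and $(\theta^*,\theta)$ gives $\iprod{\nabla F(\theta)}{u}\ge L\|u\|^2$. Also $\|\nabla F(\theta)\|\le M\|u\|$. Hence
\[
\|u-\eta\nabla F(\theta)\|^2\le(1-2\eta L+\eta^2M^2)\|u\|^2\le\Big(1-\frac{L^2}{4M^2}\Big)\|u\|^2 .
\]
Since $\theta_t-\theta^*=(u-\eta\nabla F(\theta))-\eta z$, the triangle inequality finishes the proof.
\end{proof}

\subsection{Probability of the Good Event}

The first test is a random direction.

\begin{lemma}
\label{lmm:direction}
Let $\bar Y$ be the mean of $n$ independent $(\sigma,a)$-sub-exponential vectors in $\reals^d$. If $0<s\le\sigma^2/a$, then $\prob{\|\bar Y\|>2s}\le4^de^{-ns^2/(2\sigma^2)}$.
\end{lemma}

\begin{proof}
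Let $V$ be uniform in the unit ball and independent of the data, and let $\calT=\{\iprod{\bar Y}{V}>s\}$. Conditioning on $V$ and applying Markov's inequality with $\lambda=s/\sigma^2\le1/a$, we get
\[
\prob{\calT}\le e^{-n\lambda s+n\sigma^2\lambda^2/2}=e^{-ns^2/(2\sigma^2)} .
\]
If $\|\bar Y\|>2s$, then $\calT$ occurs whenever $V$ lies within $\frac14$ of $\frac34\bar Y/\|\bar Y\|$. This has conditional probability $4^{-d}$. Apply \eqref{eq:test}.
\end{proof}

The second test is a random point. It turns a pointwise bound into a uniform one.

\begin{lemma}
\label{lmm:point}
Let $\beta,\Lambda,\tau>0$ and $0\in\Theta\subset\{\theta:\|\theta\|\le R\}$. Let $W:\Theta\to\reals^d$ be a random map with $W(0)=0$ and
\[
\prob{\|W(y)\|>\beta\|y\|}\le p\qquad\text{for each }y\in\Theta .
\]
Let $\calL$ be an event on which $W$ is $\Lambda$-Lipschitz. Then
\[
\calF\triangleq\calL\cap\big\{\exists\,\theta\in\Theta:\ \|W(\theta)\|>3\beta(\tau+\|\theta\|)\big\}
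\quad\text{satisfies}\quad
\prob{\calF}\le p\Big(\frac{3\Lambda}\beta\Big)^d\Big(1+\frac R\tau\Big).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\beta/(2\Lambda)$. We may assume $\varepsilon\le1/6$, since otherwise $\Lambda<3\beta$ and $\calF$ is empty.

\emph{The test.} Draw $U\in\reals^d$, independently of the data, from the density
\[
\varphi(x)=\frac{\tau}{\omega_d\,(\tau+\|x\|)^{d+1}},
\]
where $\omega_d$ is the volume of the unit ball. This is a probability density, because in polar coordinates it gives mass $(s/(\tau+s))^d$ to $\{\|x\|\le s\}$. To move $U$ into $\Theta$, fix a sequence dense in $\Theta$, and let $y$ be its first term with $\|y-U\|<\operatorname{dist}(U,\Theta)+\varepsilon\tau$. (By continuity, the same sequence shows that $\calF$ is measurable.) Let
\[
\calT=\{\|W(y)\|>\beta\|y\|\}.
\]
Since $y$ takes countably many values and is independent of the data, $\prob{\calT}\le p$.

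\emph{The test detects $\calF$.} Fix data for which $\calF$ occurs, take a witness $\theta$, and put $w=\tau+\|\theta\|$. Suppose that $\|U-\theta\|\le\varepsilon w$. Then $\|y-\theta\|\le2\varepsilon w+\varepsilon\tau\le3\varepsilon w$. In particular $\|y\|\le\frac32w$, and
\[
\|W(y)\|>3\beta w-3\varepsilon\Lambda w=\tfrac32\beta w\ge\beta\|y\| .
\]
So $\calT$ occurs whenever $U$ falls in the ball of radius $\varepsilon w$ about $\theta$. On that ball $\tau+\|x\|\le(1+\varepsilon)w$, so its probability is at least
\[
\frac{(\varepsilon w)^d\,\tau}{((1+\varepsilon)w)^{d+1}}
\ \ge\ \Big(\frac{\varepsilon}{(1+\varepsilon)^2}\Big)^d\frac\tau w
\ \ge\ \Big(\frac{\beta}{3\Lambda}\Big)^d\frac{\tau}{\tau+R},
\]
where we used $(1+\varepsilon)^2\le3/2$. Apply \eqref{eq:test}.
\end{proof}

\begin{proposition}
\label{prop:uniform}
Suppose Assumptions~\ref{ass:1}--\ref{ass:4} hold, $\Delta_1\le\sigma_1^2/\alpha_1$ and $\Delta_2\le\sigma_2^2/\alpha_2$. Then each batch is accurate with probability at least $1-\delta$.
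\end{proposition}

\begin{proof}
Translate so that $\theta^*=0$, and write $Z=Z_\ell$ and $W=Z-Z(0)$. We exclude three events, each of probability at most $\delta/3$.

First, by Assumptions~\ref{ass:1} and~\ref{ass:4}, $W$ is $2K$-Lipschitz on an event $\calL$ of probability at least $1-\delta/3$. We exclude its complement.

Second, by Assumption~\ref{ass:2} and Lemma~\ref{lmm:direction}, $\prob{\|Z(0)\|>2\Delta_1}\le(4/6)^d\,\delta/3$.

Third, by Assumption~\ref{ass:3} and Lemma~\ref{lmm:direction} applied to $W(y)/\|y\|$ for $y\ne0$, the hypothesis of Lemma~\ref{lmm:point} holds with
\[
\beta=2\Delta_2,\qquad p=\Big(\frac4{18A}\Big)^d\frac{\delta}{3B}.
\]
Take $\Lambda=2K$, $R=r\sqrt d$ and $\tau=R/B$. By \eqref{eq:lower}, $3\Lambda/\beta\le2A$. Hence the event $\calF$ of Lemma~\ref{lmm:point} has probability at most
\[
p\,(2A)^d(1+B)=\Big(\frac49\Big)^d\,\frac{1+B}{B}\cdot\frac\delta3\le\frac\delta3 .
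\]

Outside these three events, $\|Z(\theta)\|\le2\Delta_1+6\Delta_2\tau+6\Delta_2\|\theta\|$ for all $\theta\in\Theta$. The batch is then accurate, because \eqref{eq:lower} gives
\[
6\Delta_2\tau\le\frac{6\sigma_2^2}{\alpha_2}\cdot\frac RB=3\sigma_1\sqrt{d/n}\le2\Delta_1 .\qedhere
\]
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[{\cite[Theorem 4]{CSX17}}]
\label{thm:main}
Suppose Assumptions~\ref{ass:1}--\ref{ass:4} hold and $\Theta\subset\{\theta:\|\theta-\theta^*\|\le r\sqrt d\}$, with the normalization \eqref{eq:normal}. Let $\alpha\in(q/k,1/2)$ and $0<\delta\le\alpha-q/k$. Suppose that $\Delta_1\le\sigma_1^2/\alpha_1$, $\Delta_2\le\sigma_2^2/\alpha_2$ and $\rho>0$. Then, with probability at least $1-e^{-kD(\alpha-q/k\|\delta)}$, for every behavior of the adversary, the iterates \eqref{eq:update} satisfy
\[
\|\theta_t-\theta^*\|\le(1-\rho)^t\|\theta_0-\theta^*\|+\eta\xi_1/\rho,\qquad t\ge1 .
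\]
\end{theorem}

\begin{proof}
The Chernoff--Hoeffding bound~\cite[Theorem~1]{Hoe63} states that, for $\delta\le a<1$, a sum of $k$ independent Bernoulli variables with means at most $\delta$ is at least $ak$ with probability at most $e^{-kD(a\|\delta)}$. The batches hold independent samples. So Proposition~\ref{prop:uniform} and this bound, with $a=\alpha-q/k$, show that $\calE$ holds with the stated probability. On $\calE$, iterate Lemma~\ref{lmm:step} and use $\sum_{j\ge0}(1-\rho)^j=1/\rho$.
\end{proof}

\begin{theorem}[{\cite[Theorems 1 and 5]{CSX17}}]
\label{thm:order}
Suppose Assumptions~\ref{ass:1}--\ref{ass:4} hold with $L,M,\sigma_1,\alpha_1,\sigma_2,\alpha_2$ bounded above and below by positive constants. Let $n=N/k\ge2$, $\log M'=O(\log d)$, and $\Theta\subset\{\theta:\|\theta-\theta^*\|\le r\sqrt d\}$ with $\log r=O(d\log n)$. Let $\alpha\in(q/k,1/2)$ and $0<\delta\le\alpha-q/k$. There are $c_1,c_2>0$, depending only on the implicit constants, with the following property. If
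\[
n\ge c_1C_\alpha^2\big(d\log n+\log(1/\delta)\big),
\]
then with probability at least $1-e^{-kD(\alpha-q/k\|\delta)}$, for every behavior of the adversary and all $t\ge1$,
\[
\|\theta_t-\theta^*\|\le\Bigg(\frac12+\frac12\sqrt{1-\frac{L^2}{4M^2}}\Bigg)^{t}\|\theta_0-\theta^*\|+c_2C_\alpha\sqrt{\frac{k(d+\log(1/\delta))}N}.
\]
\end{theorem}

\begin{proof}
For large $c_1$ we have $n\ge d$ and $A\ge1/3$. Replacing $r$ by $\max\{r,\alpha_2\sigma_1/\sigma_2^2\}$ gives $B\ge1$ and preserves the hypotheses. Then $\log A=O(\log n)$ and $\log B=O(d\log n)$, so $\Delta_1$ and $\Delta_2$ are both $O(1/(C_\alpha\sqrt{c_1}))$. For large $c_1$, therefore, $\Delta_j\le\sigma_j^2/\alpha_j$ for $j=1,2$, and
\[
\rho\ge\tfrac12-\tfrac12\sqrt{1-L^2/(4M^2)} .
\]
The right side is bounded below by a positive constant. Thus $\eta\xi_1/\rho=O(C_\alpha\Delta_1)$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

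When $\log(1/\delta)=O(d)$, the error term is $O(C_\alpha\sqrt{dk/N})$. This is Theorem~5 of~\cite{CSX17}, where the fixed factor $C_\alpha$ is absorbed into $c_2$.

\begin{remark}
\label{rmk:domain}
By Lemma~\ref{lmm:step}, on $\calE$ the iterates stay within distance $\max\{\|\theta_0-\theta^*\|,\eta\xi_1/\rho\}$ of $\theta^*$. They are therefore defined for all $t$ if $\Theta$ contains that ball. If $\Theta$ is closed and convex, one may instead project each update onto $\Theta$. Projection does not increase the distance to $\theta^*$, so both theorems then hold for all $t$ with the same proofs.
\end{remark}

\section{Related Work}
\label{sec:related}

The closest work is~\cite{CSX17}. The algorithm, the theorems, the good event, the splitting $Z=Z(\theta^*)+W$ and the value of $\tau$ all come from there. The geometric median estimate in Lemma~\ref{lmm:step} is due to Minsker~\cite{Min15}, and the comparison with the origin that proves it follows Cohen et al.~\cite[Lemma~24]{CLM16}.

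The other uniform gradient bounds that we know in this area also discretize the parameter space or its scales. Mei, Bai and Montanari~\cite{MBM16}, Holland and Ikeda~\cite{HI17} and Yin et al.~\cite{YCRB18} use covering arguments, and their errors contain the logarithm of the diameter multiplied by the dimension. Xu and Zeevi~\cite{XZ20} obtain localized bounds by dyadic peeling. Su and Xu~\cite{SX18} improve the error rate to $\sqrt{q/N}+\sqrt{d/N}$, with a different aggregator and a sample size of order at least $d^2$. Recent treatments through inexact gradients~\cite{GDH26}, and the formalization in~\cite{SPK27}, give general forms of the deterministic step. The probabilistic result in~\cite{SPK27} assumes a tail bound on the noise in each round, so it does not address the uniformity problem created by reusing the data.

Replacing a union bound by an average over a fixed distribution is an established idea. It underlies Robbins's method of mixtures~\cite{Rob70} and the PAC-Bayesian method~\cite{Cat07,vE14}. Blum and Kalai~\cite{BK99} similarly control an optimum through the volume of its neighborhood. Zhivotovskiy~\cite{Zhi21} uses uniform distributions on balls in place of nets, and Liu, Power and Chen~\cite{LPC25} prove norm concentration by averaging over directions. Lemma~\ref{lmm:direction} is a standard inequality proved in this spirit. What we add is Lemma~\ref{lmm:point}, in which one heavy-tailed test point replaces both the nets and the peeling, and the resulting proof of Theorem~\ref{thm:main}.

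\section{Discussion}
\label{sec:discussion}

The proof shows why the radius of $\Theta$ enters the theorem through $\log r$ and not $d\log r$. A failure at distance $w$ from $\theta^*$ spreads over a ball of volume proportional to $w^d$, and the test density there is of order $w^{-(d+1)}$. The powers of $w$ that involve the dimension cancel, and a single factor $1/w$ remains.

Lemma~\ref{lmm:point} uses only a pointwise tail bound and a Lipschitz bound. It involves neither independence of the samples nor sub-exponential tails. It can therefore be tried on other gradient estimators whose error must be controlled in proportion to the distance from the optimum.

\appendix

\section{The Normalization \texorpdfstring{\eqref{eq:normal}}{}}
\label{app:normal}

This appendix is not used in the proof. In the proof of Proposition~1 of~\cite{CSX17}, the quantity $(3A)^d$ is an upper bound on the size of a nonempty net, and $B$ is taken to be the number of nested balls. That proof thus requires $A\ge1/3$ and $B\ge1$. The following example shows that neither inequality can simply be dropped.

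Let $d=N=m=k=r=1$, $q=0$, $\Theta=[-1,1]$ and $\theta_0=1$. Let $f(X,\theta)=X\theta^2/2$, with $X$ uniform on $\{0,2\}$. Then $\theta^*=0$, $L=M=1$ and $M'=2$. Assumption~\ref{ass:2} holds for all $\sigma_1,\alpha_1>0$, and Assumption~\ref{ass:3} holds for all $\sigma_2\ge1$ and $\alpha_2>0$.

Take $\alpha=1/4$, and choose $\delta\le\alpha$ with $e^{-D(\alpha\|\delta)}<1/2$. Next choose $\sigma_1$ so small that $\eta\xi_1<1-\sqrt3/2$, and then $\alpha_1$ so small that $\Delta_1\le\sigma_1^2/\alpha_1$. Since $A=2/\sigma_2$ and $B=2\sigma_2^2/(\alpha_2\sigma_1)$, we can choose $\sigma_2$ and $\alpha_2$ to make $AB=\delta/54$, either with $A=2$ or with $B=1$. In both cases $\Delta_2=0$ and $\rho=1-\sqrt3/2$, so all the hypotheses of Theorem~\ref{thm:main} other than \eqref{eq:normal} hold. Its conclusion would give $\limsup_t|\theta_t|<1$ with probability greater than $1/2$. But with probability $1/2$ the only sample is $0$, and then $\theta_t=1$ for all $t$.

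\begin{thebibliography}{YCRB18}

\bibitem[BK99]{BK99}
A.~Blum and A.~Kalai.
\newblock Universal portfolios with and without transaction costs.
\newblock {\em Machine Learning}, 35(3):193--205, 1999.

\bibitem[Cat07]{Cat07}
O.~Catoni.
\newblock PAC-Bayesian supervised classification: The thermodynamics of statistical learning.
\newblock arXiv:0712.0248, 2007.

\bibitem[CLM+16]{CLM16}
M.~B. Cohen, Y.~T. Lee, G.~Miller, J.~Pachocki, and A.~Sidford.
\newblock Geometric median in nearly linear time.
\newblock In {\em Proceedings of STOC}, pages 9--21, 2016.

\bibitem[CSX17]{CSX17}
Y.~Chen, L.~Su, and J.~Xu.
\newblock Distributed statistical machine learning in adversarial settings: Byzantine gradient descent.
\newblock {\em Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), Article 44, 2017. arXiv:1705.05491.

\bibitem[GDH26]{GDH26}
R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx.
\newblock From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity.
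\newblock arXiv:2602.03329, 2026.

\bibitem[HI17]{HI17}
M.~J. Holland and K.~Ikeda.
\newblock Efficient learning with robust gradient descent.
\newblock arXiv:1706.00182, 2017.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem[LPC25]{LPC25}
Z.~Liu, S.~Power, and Y.~Chen.
\newblock A new proof of sub-Gaussian norm concentration inequality.
\newblock arXiv:2503.14347, 2025.

\bibitem[MBM16]{MBM16}
S.~Mei, Y.~Bai, and A.~Montanari.
\newblock The landscape of empirical risk for non-convex losses.
\newblock arXiv:1607.06534, 2016.

\bibitem[Min15]{Min15}
S.~Minsker.
\newblock Geometric median and robust estimation in Banach spaces.
\newblock {\em Bernoulli}, 21(4):2308--2335, 2015.

\bibitem[Rob70]{Rob70}
H.~Robbins.
\newblock Statistical methods related to the law of the iterated logarithm.
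\newblock {\em Ann. Math. Statist.}, 41(5):1397--1409, 1970.

\bibitem[SPK27]{SPK27}
A.~Sharma, K.~Parewa, and S.~Kumar.
\newblock Mechanized verification of Byzantine-resilient gradient aggregation in federated learning.
\newblock arXiv:2612.46395, 2027.

\bibitem[SX18]{SX18}
L.~Su and J.~Xu.
\newblock Securing distributed gradient descent in high dimensional statistical learning.
\newblock arXiv:1804.10140, 2018.

\bibitem[vE14]{vE14}
T.~van Erven.
\newblock PAC-Bayes mini-tutorial: A continuous union bound.
\newblock arXiv:1405.1580, 2014.

\bibitem[XZ20]{XZ20}
Y.~Xu and A.~Zeevi.
\newblock Towards optimal problem dependent generalization error bounds in statistical learning theory.
\newblock arXiv:2011.06186, 2020.

\bibitem[YCRB18]{YCRB18}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett.
\newblock Byzantine-robust distributed learning: Towards optimal statistical rates.
\newblock arXiv:1803.01498, 2018.

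\bibitem[Zhi21]{Zhi21}
N.~Zhivotovskiy.
\newblock Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\newblock arXiv:2108.08198, 2021.

\end{thebibliography}

\end{document}
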